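\documentclass[a4paper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\usepackage[skip=5pt plus1pt,indent=0pt]{parskip}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
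\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Discounted Infinite Horizon Extended Mean Field Games with Controlled and Degenerate Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove existence of equilibria for path dependent, discounted infinite horizon extended mean field games in which the volatility of one part of the state may vanish and may depend on the control and on the law of the state. The law of the control enters through an additively separated term of the reward. We assume continuity, Lipschitz dynamics for that part of the state, a Lyapunov growth condition that admits unbounded coefficients and actions, and a condition on the Hamiltonian. The last one holds, for instance, if drift and covariance are affine and the reward is strictly concave in the action. The result contains the two general existence theorems of Carmona, Tangpi and Zhang \cite{CTZ}. We also prove a converse in their setting. For a state independent Hamiltonian with injective drift, the extended game is solvable for every bounded continuous coupling if and only if the Hamiltonian always has a unique maximizer. In particular, convexity of the set of maximizers is not sufficient.
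\end{abstract}

\tableofcontents

\section{Introduction}
Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe Nash equilibria in a continuum of interchangeable players, see \cite{CD} for the probabilistic theory. A game is called \emph{extended} \cite{GV}, or a game \emph{of controls} \cite{CaLe}, when the players react to the distribution of the actions as well as to that of the states. This paper is about existence of equilibria for such games on an infinite horizon, without monotonicity.

\subsection{Generalities on extended mean field games}
The law of a control has no a priori regularity in time. A sequence of such flows of laws can oscillate, and its limit is then only a Young measure. An existence proof by compactness has to exclude these oscillations.

The weak formulation of Carmona and Lacker \cite{CL}, see also Possama\"i and Tangpi \cite{PT}, does so with a backward stochastic differential equation (BSDE). The optimal control is a function of the martingale integrand of the BSDE, and this integrand is stable in $\mathbb{L}^2$. Carmona, Tangpi and Zhang \cite{CTZ} carried the method to the discounted infinite horizon problem. Their Theorem 2.6 solves the extended game for coefficients that are merely measurable in the path of the state. It requires a compact action space, a bounded separable reward, a bounded $\sigma^{-1}b$ and a unique maximizer of the Hamiltonian. Their Theorem 2.8 replaces uniqueness by a convexity condition, but only for non extended games. On a finite horizon, Horst and Sato \cite{HS} have since treated unbounded controls by means of quadratic BSDEs. All these works need an invertible volatility that depends neither on the control nor on the population.

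Controlled martingale problems avoid this restriction. With them, Lacker \cite{La} solved finite horizon games with controlled and degenerate volatility, but without interaction through the controls. Djete \cite{Dj} included such an interaction on a finite horizon, for compact actions, bounded dynamics and a uniformly nondegenerate controlled volatility. He obtains measure valued solutions and $\epsilon$-equilibria, so oscillations are built into the notion of solution. Other approaches use smoothness together with monotonicity or convexity in the state. We mention \cite{CaLe,JM} for games of controls and \cite{BZ} for the infinite horizon. Convergence rates for finite horizon extended games with volatility control are studied in \cite{BH}.

\subsection{Framework of the paper}
Our state has two components, either of which may be absent. The first is a Brownian motion with a controlled drift, and the coefficients need only be measurable in its path. This component alone reproduces the model of \cite{CTZ}. The second has a drift and a volatility that both depend on the control and on the law of the state, with no ellipticity. It can represent a wealth, an inventory or a position driven by a velocity. In the path of this component, the dynamics are Lipschitz and the rewards are continuous.

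We keep one structural hypothesis of \cite{CTZ}: the law of the control appears only in a term of the reward that does not involve the player's own action. In particular it does not enter the dynamics, as it may in \cite{Dj}. There is no common noise. As in \cite{La}, the reward has to grow strictly more slowly than the moments that the cost of control bounds, which leaves out the general linear quadratic game.

\subsection{Summary of the results}
We establish two results.
\begin{itemize}
\item Under growth and continuity assumptions and a pointwise condition on the Hamiltonian, the extended game has an exact solution with a feedback control (Theorem \ref{thm:exist}).
\item In the setting of \cite{CTZ}, a state independent Hamiltonian with two optimal drifts at a single point admits a coupling for which there is no solution (Theorem \ref{thm:converse}).
\end{itemize}

\subsubsection{Existence}
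Theorem \ref{thm:exist} contains \cite[Theorems 2.6 and 2.8]{CTZ}. It allows a degenerate, controlled and law dependent volatility, unbounded drifts and rewards, a noncompact action space, and interaction through the joint law of path and action. We know of no earlier general result, even on a finite horizon, that gives exact equilibria of extended games with controlled volatility without monotonicity, smallness or convexity in the state.

The proof uses no BSDE stability. We work with relaxed controls \cite{ENJ,HL,La}, encoded by occupation measures as in \cite{KS}. Measurable coefficients are handled by the weak-strong convergence of Jacod and M\'emin \cite{JaMe}. A Girsanov perturbation, in the tradition of \cite{Da}, gives a pointwise necessary condition for optimality. Under our hypothesis, this condition forces the quantity through which the players interact to be a function of the path of the state. Weak convergence to such a limit is then automatically strong. This last principle is classical in the calculus of variations, see Visintin \cite{Vi}. Here it shows that best responses form a \emph{strongly} relatively compact set, so the fixed point can be sought among ordinary flows of measures.

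\subsubsection{Non existence}
It is natural to ask whether the convexity condition of \cite[Theorem 2.8]{CTZ} also suffices for extended games. Theorem \ref{thm:converse} shows that it does not, already for $dX_t=\alpha_tdt+dW_t$ with $\alpha_t\in[-1,1]$. For state independent Hamiltonians with injective drift, it turns \cite[Theorem 2.6]{CTZ} into an equivalence. The example lives on a finite horizon, so it also shows that \cite[Theorem 3.5]{CL} needs an additional hypothesis, see Remark \ref{rem:CL}. Earlier examples of non existence include the linear quadratic game of \cite[Section 7]{La} and the first order games of \cite{BN}. Ours has bounded data and nondegenerate noise.

Section \ref{sec:main} contains the model and the statements. Existence is proved in Section \ref{sec:exist}, with a convergence lemma that is postponed to Section \ref{sec:topo}. Section \ref{sec:non} proves non existence, and Appendix \ref{app:weak} embeds the model of \cite{CTZ} into ours.

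\section{Preliminaries and main results}\label{sec:main}

\subsection{Notation}
For a Polish space $E$, the set $\cP(E)$ of Borel probability measures carries the weak topology. We write $p(\phi)=\int\phi\,dp$. The stochastic exponential is denoted by $\mathcal{E}$, and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ is the one point compactification of $\mathbb N$.

Let $\cC^j=C([0,\infty);\R^j)$, with locally uniform convergence. Fix $d,k\ge0$ with $d+k\geq1$, and write $\omega=(x,y)$ for the elements of $\cC=\cC^d\times\cC^k$. Put $\|\omega\|_t=\sup_{s\le t}|\omega_s|$ and $\omega^t=\omega_{\cdot\wedge t}$. The space of stopped paths
\[\cD=\{(t,\omega)\in[0,\infty)\times\cC:\ \omega=\omega^t\}\]
is Polish. Functions on $\cD$ are extended by $g(t,\omega)=g(t,\omega^t)$. We fix a discount rate $\lambda>0$. For $P\in\cP(\cC)$, let $\overline P$ be the image of $e^{-\lambda t}dt\otimes P$ under $(t,\omega)\mapsto(t,\omega^t)$.

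\subsection{Probabilistic setup}
Fix an initial law $\upsilon\in\cP(\R^{d+k})$. Let $\mathbb W$ be the law of a $d$ dimensional Brownian motion started from the first marginal of $\upsilon$. Fix also a $C^{1,2}$ function $V:[0,\infty)\times\R^{d+k}\to[1,\infty)$ with $\upsilon(V(0,\cdot))<\infty$, and write $V_t(\omega)=V(t,\omega_t)$. For $\mu\in\cP(\cC)$ set
\[\|\mu\|=\sup_{t\ge0}e^{-\lambda t}\mu(V_t),\qquad \br{\mu}=\int_0^\infty e^{-\lambda t}\mu(V_t)\,dt.\]
Let $\cH_T(\mu)$ be the relative entropy of the law of $x^T$ under $\mu$ with respect to its law under $\mathbb W$. These functionals are convex and lower semicontinuous.

\begin{definition}
Let $\cQ$ be the set of $\mu\in\cP(\cC)$ for which $\|\mu\|$, $\br\mu$ and all $\cH_T(\mu)$ are finite. A subset of $\cQ$ is bounded if each of these functionals is bounded on it. We say that $\mu_n\to\mu$ in $\cQ$ if $(\mu_n)$ is bounded and converges weakly to $\mu$.
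\end{definition}

We assume that $\cQ$ is not empty, which is automatic for $V=1$. Convergence in $\cQ$ implies setwise convergence of the laws of $x^T$, by Corollary \ref{cor:ws}.

The action space $A$ is Polish, and $c:A\to[0,\infty)$ is a continuous function with compact sublevel sets. The players interact through the law of a statistic of path and action. This is a continuous map $\psi:\cD\times A\to E$ into a Polish space $E$. The choice $\psi=a$ gives the law of the control, $\psi=(\omega,a)$ gives the joint law, and a constant $\psi$ gives a non extended game. Let $\ell:E\to[0,\infty)$ be lower semicontinuous with
\[\ell(\psi(t,\omega,a))\le V_t(\omega)+c(a).\]
Put $\cP_\ell(E)=\{p\in\cP(E):p(\ell)<\infty\}$. Let $\cM$ be the set of Borel flows $q:[0,\infty)\to\cP_\ell(E)$, identified when equal a.e., such that $\br q=\int_0^\infty e^{-\lambda t}q_t(\ell)dt<\infty$. For bounded models with compact $A$ one can take $V=1$ and $c=\ell=0$ throughout.

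\subsection{Infinite horizon mean field games}
The coefficients are maps
\begin{align*}
(\theta,\beta,\gamma,f_1)&:\cD\times\cQ\times A\to\R^d\times\R^k\times\R^{k\times k'}\times\R,\\
f_2&:\cD\times\cQ\times\cP_\ell(E)\to\R,
\end{align*}
which are Borel for each fixed $\mu\in\cQ$. The state $S=(X,Y)$ follows
\begin{equation}\label{eq:state}
\begin{aligned}
dX_t&=\theta(t,S,\mu,\alpha_t)\,dt+dW_t,\\
dY_t&=\beta(t,S,\mu,\alpha_t)\,dt+\gamma(t,S,\mu,\alpha_t)\,dB_t,\qquad S_0\sim\upsilon.
\end{aligned}
\end{equation}
A \emph{control for $\mu$} consists of a filtered probability space satisfying the usual conditions, a $(d+k')$ dimensional Brownian motion $(W,B)$ on it, a progressively measurable $A$ valued process $\alpha$ with $\EE\int_0^\infty e^{-\lambda t}c(\alpha_t)dt<\infty$, and a continuous adapted solution $S$ of \eqref{eq:state}. We denote it simply by $\alpha$. Given $q\in\cM$, its reward is
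\[J^{\mu,q}(\alpha)=\EE\int_0^\infty e^{-\lambda t}\big(f_1(t,S,\mu,\alpha_t)+f_2(t,S,\mu,q_t)\big)dt.\]

\begin{definition}\label{def:sol}
A solution of the game is a triple $(\mu,q,\alpha)$ with $(\mu,q)\in\cQ\times\cM$ such that $\alpha$ maximizes $J^{\mu,q}$ among the controls for $\mu$, the law of $S$ is $\mu$, and the law of $\psi(t,S,\alpha_t)$ is $q_t$ for a.e.\ $t$. It is a feedback solution if $\alpha_t=\hat\alpha(t,S)$ for a Borel map $\hat\alpha:\cD\to A$.
\end{definition}

With derivatives evaluated at $\omega_t$, the generator of \eqref{eq:state} is
\[\cL^\mu\phi(t,\omega,a)=\theta\cdot\nabla_x\phi+\tfrac12\Delta_x\phi+\beta\cdot\nabla_y\phi+\tfrac12\operatorname{tr}(\gamma\gamma^\top\nabla_y^2\phi).\]

\begin{assumption}[Growth]\label{a:growth}
There are constants $r\in[\frac12,1)$, $K\ge1$, $(K_N)_{N\ge1}$, $\lambda_1\in\R$ and $\lambda_2\ge0$ with $\lambda_1+\lambda_2<\lambda$ such that the following holds for all arguments, where $G=V_t(\omega)+\mu(V_t)$.
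\begin{itemize}
\item[(i)] If $t$, $\|x\|_t$ and $\|\mu\|$ are at most $N$, then $\beta$ and $\gamma$ are $K_N$-Lipschitz in $y$ for $\|\cdot\|_t$, and $|\beta|+|\gamma|^2\le K_N(1+c(a))^r$ at $y=0$.
\item[(ii)] If $t\le N$, then $|\theta|^2\le K_N(G+c(a))$.
\item[(iii)] $(\partial_t+\cL^\mu)V\le\lambda_1V_t(\omega)+\lambda_2\mu(V_t)+K(1+c(a))$.
\item[(iv)] $-K(G^r+c(a))\le f_1\le KG^r-c(a)/K$ and $|f_2(t,\omega,\mu,p)|\le K(G+p(\ell))^r$.
\end{itemize}
\end{assumption}

By Lemma \ref{lem:apriori} below, all rewards are then finite. If $V=1$, condition (iii) is trivial and there is no restriction on $\lambda$ or $\upsilon$.

\subsection{Main results}

\subsubsection{Existence}

\begin{assumption}[Continuity]\label{a:cont}
Fix $(t,x)$. Suppose that $y_n\to y$ in $\cC^k$, $\mu_n\to\mu$ in $\cQ$, $a_n\to a$, and $p_n\to p$ weakly with $\sup_np_n(\ell)<\infty$. Then the values of $\theta,\beta,\gamma,f_1$ at $(t,x,y_n,\mu_n,a_n)$ converge to those at $(t,x,y,\mu,a)$, and $f_2(t,x,y_n,\mu_n,p_n)\to f_2(t,x,y,\mu,p)$.
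\end{assumption}

No continuity in $(t,x)$ is required. Write $\chi=(\beta,\gamma\gamma^\top)$ for the local characteristics of $Y$, and define the Hamiltonian
\[h(t,\omega,\mu,z,a)=f_1(t,\omega,\mu,a)+z\cdot\theta(t,\omega,\mu,a),\qquad z\in\R^d.\]
Let $\cA(t,\omega,\mu,z)$ be the set of its maximizers in $a$. When $(t,\omega,\mu)$ is fixed, we drop it from the notation.

\begin{definition}
A mixed action $\rho\in\cP(A)$ with $\rho(c)<\infty$ is efficient at $(t,\omega,\mu)$ if there is $z\in\R^d$ such that $\rho(h(z,\cdot))\ge\rho'(h(z,\cdot))$ for all $\rho'\in\cP(A)$ with $\rho'(c)<\infty$ and $\rho'(\chi)=\rho(\chi)$.
\end{definition}

\begin{assumption}[Hamiltonian]\label{a:ham}
For every $(t,\omega,\mu)$ and every efficient $\rho$ there is $a\in A$ such that
\begin{equation}\label{eq:pure}
(\theta,\chi,f_1)(a)=\int_A(\theta,\chi,f_1)\,d\rho\qquad\text{and}\qquad\psi(t,\omega,\cdot)=\psi(t,\omega,a)\quad\rho\text{-a.e.}
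\end{equation}
\end{assumption}

This is a static condition on the coefficients. It includes the usual ones.

\begin{proposition}\label{prop:suff}
Assumption \ref{a:ham} holds if, at each $(t,\omega,\mu)$, one of the following is true.
\begin{itemize}
\item[(a)] $\chi$ does not depend on $a$. For each $z$, the set $\theta(\cA(z))$ is convex and $\psi(t,\omega,\cdot)$ is constant on $\cA(z)$. The last two requirements are met if $\cA(z)$ has at most one element.
\item[(b)] $A$ is a closed convex subset of a Euclidean space, $|a|\le K(1+c(a))$, the maps $\theta$ and $\chi$ are affine in $a$, and $f_1$ is strictly concave in $a$.
\item[(c)] $\psi$ does not depend on $a$, and $\{(\theta(a),\chi(a),u):a\in A,\ u\le f_1(a)\}$ is convex.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:exist}
Under Assumptions \ref{a:growth}, \ref{a:cont} and \ref{a:ham}, the game has a feedback solution.
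\end{theorem}

Theorems 2.6 and 2.8 of \cite{CTZ} correspond to case (a) with $k=0$, $V=1$ and $c=\ell=0$, see Appendix \ref{app:weak}. Case (c) is the Filippov condition used in \cite{HL,La}. Case (b) is the one that combines volatility control with interaction through the actions. With $V=1$ and $c=\ell=0$ it reads as follows.

\begin{corollary}
Let $A$ be a compact convex subset of a Euclidean space and let $\psi=(\omega,a)$. Suppose that $\theta,f_1,f_2$ are bounded, that $\beta,\gamma$ are uniformly Lipschitz in $y$ and bounded at $y=0$, and that Assumption \ref{a:cont} holds. If $\theta,\beta,\gamma\gamma^\top$ are affine and $f_1$ is strictly concave in $a$, then there is a feedback solution for every $\lambda>0$ and every $\upsilon$.
\end{corollary}

\begin{example}
For an unbounded model, let $d=k=k'=1$, $A=\R^2\times[0,\infty)$ and $\psi=(\omega,a)$, and let $\upsilon$ have a second moment. Take
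\[\theta=a^1+\theta_0(t,\omega,\mu),\qquad\beta=a^2+\beta_0(t,\omega,\mu),\qquad\gamma=\sqrt{a^3},\qquad f_1=-|a|^2.\]
Suppose that $\beta_0$ is uniformly Lipschitz in $y$ and that, for some $L$, some $r\in[\frac12,1)$ and some $\lambda_0\in[0,\lambda/2)$,
\begin{gather*}
|\theta_0|+|\beta_0|\le L(1+|\omega_t|),\qquad x_t\theta_0+y_t\beta_0\le L+\lambda_0|\omega_t|^2,\\
|f_2|\le L\big(1+|\omega_t|^2+\mu(|\omega_t|^2)+p(|a|^2)\big)^r.
\end{gather*}
Choose $V_t=1+|\omega_t|^2$ and $c=\ell=|a|^2$. Young's inequality gives Assumption \ref{a:growth}(iii) with $\lambda_2=0$ and any $\lambda_1\in(2\lambda_0,\lambda)$. The other items are immediate, and case (b) applies. Hence a solution exists whenever Assumption \ref{a:cont} holds.
\end{example}

\subsubsection{Non existence}
We now specialize to the model of \cite{CTZ} with $\sigma=I$ and a state independent Hamiltonian. Thus $k=0$, $A$ is compact, $V=1$, $c=\ell=0$ and $\psi=a$, while $\theta=b(a)$ and $f_1=f_1(a)$ are continuous functions on $A$. A \emph{standard coupling} is a bounded map $f_2:\cD\times\cP(\cC)\times\cP(A)\to\R$ that is Borel in $(t,x)$ and sequentially continuous in $(\mu,p)$. Here, as in \cite{CTZ}, $\mu_n\to\mu$ means that $\mu_n(\phi)\to\mu(\phi)$ for every $T$ and every bounded Borel function $\phi$ of $x^T$.

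\begin{theorem}\label{thm:converse}
In this setting, fix $A$, $b$, $f_1$, $\lambda$ and $\upsilon$.
\begin{itemize}
\item[(i)] If $b(\cA(z_0))$ has more than one element for some $z_0\in\R^d$, then there is a standard coupling, vanishing for $t\ge3$, for which the game has no solution. This holds both for Definition \ref{def:sol} and for \cite[Definition 2.1]{CTZ}.
\item[(ii)] If $b$ is injective, then the game has a solution for every standard coupling if and only if $\cA(z)$ is a singleton for every $z$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:CL}
Take $d=1$, $A=[-1,1]$, $b(a)=a$ and $f_1=0$. All sets $\cA(z)$ are convex, and part (i) applies with $z_0=0$. So the condition on $\psi$ in \eqref{eq:pure} cannot be dropped, and strict concavity in Proposition \ref{prop:suff}(b) cannot be weakened to concavity. The proof applies unchanged to the game on $[0,3]$ with running reward $e^{-\lambda t}f_2$ and no terminal reward. That game satisfies Assumptions (S), (C) and (E) of \cite{CL}. Hence \cite[Theorem 3.5]{CL} does not hold in its stated generality. The example does not concern games with a unique maximizer or without interaction through the controls.
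\end{remark}

\section{Proofs of the existence results}\label{sec:exist}
Assumptions \ref{a:growth} and \ref{a:cont} are in force in this section. Constants $C$ depend only on the data, unless stated otherwise, and may change from line to line.

\subsection{The discounted infinite horizon control problem}
A \emph{relaxed control for $\mu$} is a pair $(S,\Lambda)$ on a filtered probability space satisfying the usual conditions. Here $S$ is continuous and adapted with $S_0\sim\upsilon$, and $\Lambda$ is a progressively measurable $\cP(A)$ valued process with $\EE\int_0^\infty e^{-\lambda t}\Lambda_t(c)dt<\infty$. We require that $\phi(S_t)-\phi(S_0)-\int_0^t\Lambda_s(\cL^\mu\phi)ds$ be a local martingale for each $\phi\in C^2(\R^{d+k})$. Inside $\Lambda_s(\cdot)$, coefficients are evaluated at $(s,S,\mu)$. Equivalently,
\[W=X-X_0-\int_0^\cdot\Lambda_s(\theta)ds\qquad\text{and}\qquad M=Y-Y_0-\int_0^\cdot\Lambda_s(\beta)ds\]
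are continuous local martingales, $W$ is a Brownian motion, $[W,M]=0$, and $[M]=\int_0^\cdot\Lambda_s(\gamma\gamma^\top)ds$. A control $\alpha$ gives the relaxed control $\Lambda=\delta_\alpha$.

The \emph{occupation measure} of $(S,\Lambda)$ is the measure on $\cD\times A$ given by
\[\Pi(F)=\EE\int_0^\infty e^{-\lambda t}\int_AF(t,S^t,a)\,\Lambda_t(da)\,dt.\]
Let $\cR(\mu)$ be the set of these measures. The first marginal of $\Pi$ is $\overline P$, where $P$ is the law of $S$. Thus $\Pi$ determines $P$, and we write $P=P^\Pi$. Define the flow $q^\Pi$ by requiring that $e^{-\lambda t}dt\,q^\Pi_t(de)$ be the image of $\Pi$ under $(t,\psi)$. We write $\Pi_n\to\Pi$ when both $\Pi_n\to\Pi$ and $P^{\Pi_n}\to P^\Pi$ weakly.

Let $T_N(\omega)=\inf\{t:|\omega_t|\ge N\}$. By Assumption \ref{a:growth}(i), (ii) and $r\ge\frac12$,
\begin{equation}\label{eq:Lbound}
|\cL^\mu\phi(u,\omega,a)|\le C_{N,\phi}(1+c(a))^r\qquad\text{if }u,\ \|\omega\|_u,\ \|\mu\|\le N.
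\end{equation}

\begin{lemma}\label{lem:linear}
Let $P\in\cP(\cC)$ have initial law $\upsilon$. Let $\Pi=\overline P(dt,d\omega)\kappa(t,\omega,da)$ for a Borel probability kernel $\kappa$, with $\Pi(c)<\infty$. Then $\Pi\in\cR(\mu)$ if and only if
\begin{equation}\label{eq:linear}
\int g(\omega^s)\big(\phi(\omega_{t\wedge T_N})-\phi(\omega_{s\wedge T_N})\big)dP
=\int\one_{\{s<u\le t,\ \|\omega\|_u<N\}}e^{\lambda u}g(\omega^s)\cL^\mu\phi(u,\omega,a)\,d\Pi
\end{equation}
for all $s<t$, $g\in C_b(\cC)$, $\phi\in C^2$ and $N>0$. It suffices to check an unbounded set of values of $N$. In particular, $\cR(\mu)$ is convex.
\end{lemma}

\begin{proof}
For a relaxed control, \eqref{eq:Lbound} shows that the defining local martingales, stopped at $T_N$, are martingales. This gives \eqref{eq:linear}. Conversely, \eqref{eq:linear} says that these stopped processes are martingales when $S$ is the canonical process on $(\cC,P)$ and $\Lambda_t=\kappa(t,S)$. Being continuous, they remain martingales in the usual augmentation of the canonical filtration. Finally, $T_N\to\infty$.
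\end{proof}

We call the relaxed control just constructed the \emph{canonical realization} of $\Pi$. Put $\eta=\lambda_2/(\lambda-\lambda_1)\in[0,1)$.

\begin{lemma}\label{lem:apriori}
Let $\Pi\in\cR(\mu)$ be the occupation measure of $(S,\Lambda)$ and let $P=P^\Pi$. Then
\begin{gather*}
\br P\le\eta\br\mu+C(1+\Pi(c)),\qquad\br{q^\Pi}\le\br P+\Pi(c),\qquad\|P\|\le C(1+\br\mu+\Pi(c)),\\
2\cH_T(P)\le\EE\int_0^T|\Lambda_t(\theta)|^2dt\le C_T(1+\br\mu+\Pi(c)).
\end{gather*}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-\lambda t}V_t(S)$, use Assumption \ref{a:growth}(iii), localize, and apply Fatou's lemma. For every bounded stopping time $\tau$ we obtain
\begin{multline}\label{eq:lyap}
\EE[e^{-\lambda\tau}V_\tau]+(\lambda-\lambda_1)\EE\int_0^\tau e^{-\lambda t}V_t\,dt\\
\le\upsilon(V(0,\cdot))+\lambda_2\br\mu+K\,\EE\int_0^\tau e^{-\lambda t}(1+\Lambda_t(c))dt.
\end{multline}
This uses the dynamics only up to $\tau$. It gives the bounds on $\br P$ and $\|P\|$. The bound on $\br{q^\Pi}$ follows from $\ell\circ\psi\le V_t+c$. The entropy bound is F\"ollmer's inequality \cite[Proposition 1]{Le}, applied conditionally on $X_0$. The last inequality follows from Assumption \ref{a:growth}(ii).
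\end{proof}

We also relax the flow $q$. The set $U=\{(p,u)\in\cP(E)\times[0,\infty):p(\ell)\le u\}$ is closed, hence Polish. A \emph{relaxed flow} is a measure $\nu=e^{-\lambda t}dt\,\nu_t(dp,du)$ with $\nu_t\in\cP(U)$ and $\br\nu=\int u\,d\nu<\infty$. We write $\nu_n\to\nu$ for weak convergence with $\sup_n\br{\nu_n}<\infty$. A flow $q\in\cM$ is identified with $\nu_t=\delta_{(q_t,q_t(\ell))}$. For $\Pi\in\cR(\mu)$ set
\[J^{\mu,\nu}(\Pi)=\int f_1(t,\omega,\mu,a)\,d\Pi+\iint f_2(t,\omega,\mu,p)\,\nu(dt,dp,du)\,P^\Pi(d\omega).\]
This extends $J^{\mu,q}(\alpha)$. Let $\cR^*(\mu,\nu)$ be the set of maximizers of $J^{\mu,\nu}$ in $\cR(\mu)$. The next result takes the place of the BSDE characterization of optimal controls.

\begin{proposition}\label{prop:opt}
If $\Pi=\overline P\kappa\in\cR^*(\mu,\nu)$, then $\kappa(t,\omega)$ is efficient at $(t,\omega,\mu)$ for $\overline P$-a.e.\ $(t,\omega)$. If Assumption \ref{a:ham} holds, there is moreover a Borel map $\hat\alpha:\cD\to A$ such that \eqref{eq:pure} holds $\overline P$-a.e.\ with $\rho=\kappa(t,\omega)$ and $a=\hat\alpha(t,\omega)$.
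\end{proposition}

\begin{proof}
We use the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} in the following form. The projection onto $\cD$ of a Borel subset of $\cD\times\cZ$, with $\cZ$ Polish, is $\overline P$-measurable, and outside a null set it carries a Borel selection.

Work with the canonical realization. The total reward
\[\Xi=\int_0^\infty e^{-\lambda t}\big(\Lambda_t(f_1)+\nu_t(f_2(t,S,\mu,\cdot))\big)dt\]
is integrable. Let $\Xi_t$ be a c\`adl\`ag version of $\EE[\Xi|\mathcal F_t]$. By the Kunita--Watanabe inequality, $[\Xi_\cdot,W]=\int_0^\cdot e^{-\lambda t}Z_tdt$ for a predictable process $Z$. After a modification on a null set, $Z_t=Z(t,S)$ for a Borel map $Z:\cD\to\R^d$. Write $h=f_1+Z\cdot\theta$, and consider the Borel set of $(t,\omega,\rho)\in\cD\times\cP(A)$ such that, with $\kappa=\kappa(t,\omega)$,
\[\rho(c)+\kappa(c)<\infty,\qquad\rho(\chi)=\kappa(\chi),\qquad\rho(h)>\kappa(h).\]
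For the first claim it suffices to show that its projection onto $\cD$ is null.

Suppose it is not. Then there is a Borel selection $\rho(t,\omega)$ on a Borel set $\Gamma$ with $\overline P(\Gamma)>0$. After shrinking $\Gamma$, we may assume that $t$, $Z$, $\rho(c)$, $(\rho-\kappa)(\theta)$ and $(\rho-\kappa)(f_1)$ are bounded on it. Define
\[\Delta_t=\one_\Gamma(t,S^t)\,(\rho-\kappa)(t,S^t),\qquad D=\mathcal E\Big(\int_0^\cdot\Delta_t(\theta)\cdot dW_t\Big),\qquad\tau=N\wedge\inf\{t:D_t\ge N\}.\]
Let $\Lambda'=\Lambda+\one_{[0,\tau]}\Delta$. Under the equivalent measure $D_\tau\cdot P$, the drift of $X$ is $\Lambda'(\theta)$. The characteristics of $Y$ are unchanged because $[W,M]=0$, and they equal $\Lambda'(\chi)$ because $\Delta_t(\chi)=0$. As $D_\tau$ is bounded, $(S,\Lambda')$ is a relaxed control for $\mu$ under $D_\tau\cdot P$. Its occupation measure $\Pi'$ satisfies
\[J^{\mu,\nu}(\Pi')=\EE[D_\tau\Xi_\tau]+\EE\int_0^\tau e^{-\lambda t}D_t\Delta_t(f_1)\,dt.\]
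The local martingale $D\,\Xi_\cdot-[D,\Xi_\cdot]$, stopped at $\tau$, is of class (D). Indeed, $\Xi_\cdot$ is a uniformly integrable martingale, while $D$ and $[D,\Xi_\cdot]=\int_0^\cdot e^{-\lambda t}D_tZ_t\cdot\Delta_t(\theta)dt$ are bounded up to $\tau$. Therefore
\[J^{\mu,\nu}(\Pi')-J^{\mu,\nu}(\Pi)=\EE\int_0^\tau e^{-\lambda t}D_t\Delta_t(h)\,dt.\]
The integrand is nonnegative, it is positive on $\Gamma$, and $\tau\to\infty$ as $N\to\infty$. So the right hand side is positive for large $N$, which contradicts optimality.

For the second claim, the set of $(t,\omega,a)$ for which $\kappa(t,\omega)(c)<\infty$ and \eqref{eq:pure} holds with $\rho=\kappa(t,\omega)$ is Borel. Almost all of its sections are nonempty, so the selection theorem applies again.
\end{proof}

\subsection{Compact containment of the laws}

\begin{lemma}\label{lem:tight}
Let $\mathcal B\subset\cQ$ be bounded and let $R<\infty$. The measures $\Pi\in\bigcup_{\mu\in\mathcal B}\cR(\mu)$ with $\Pi(c)\le R$ form a tight family, and so do their state laws. If $\mu_n\to\mu$ in $\cQ$, $\Pi_n\in\cR(\mu_n)$ and $\sup_n\Pi_n(c)<\infty$, then a subsequence of $(\Pi_n)$ converges to an element of $\cR(\mu)$.
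\end{lemma}

\begin{proof}
Fix $T$. All estimates below are uniform over the family. The laws of $X$ are tight, by the bound on $\EE\int_0^T|\Lambda_t(\theta)|^2dt$ in Lemma \ref{lem:apriori}. For $N\ge T+\sup_{\mathcal B}\|\mu\|$, let $\tau$ be the first time at which $|X_t|+|Y_0|+\int_0^t\Lambda_s(c)ds\ge N$. Then $\PP(\tau<T)\to0$ as $N\to\infty$. For $t<\tau\wedge T$, Assumption \ref{a:growth}(i) gives
\begin{equation}\label{eq:char}
\begin{aligned}
|\Lambda_t(\beta)|&\le C_N\big(\|Y\|_t+(1+\Lambda_t(c))^r\big),\\
\Lambda_t(|\gamma|^2)&\le C_N\big(\|Y\|_t^2+(1+\Lambda_t(c))^r\big).
\end{aligned}
\end{equation}
The inequalities of Doob and Gronwall yield $\EE\|Y-Y_0\|_{\tau\wedge T}^2\le C_N$. So the event $\{\tau\geq T,\ \|Y\|_T\le N'\}$ has probability close to one if first $N$ and then $N'$ are large. On this event, \eqref{eq:char} and H\"older's inequality give
\[\int_s^t\big(|\Lambda_u(\beta)|+\Lambda_u(|\gamma|^2)\big)du\le C_{N,N'}(t-s)^{1-r},\qquad s\le t\le T.\]
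This controls the modulus of continuity of the drift of $Y$ and of $[M]$. Each coordinate of $M$ is a time changed Brownian motion, so the laws of $Y$ are tight. Since $c$ has compact sublevel sets, the measures $\Pi$ are tight as well.

For the second claim, pass to a subsequence along which $\Pi_n\to\Pi$ and $P^{\Pi_n}\to P$ weakly. Then $P$ has initial law $\upsilon$, the first marginal of $\Pi$ is $\overline P$, and $\Pi(c)<\infty$. By Lemma \ref{lem:apriori}, $P^{\Pi_n}\to P$ in $\cQ$. For all but countably many $N$, the time $T_N$ is $P$-a.s.\ continuous and $\Pi(\|\omega\|_u=N)=0$. For such $N$ the left hand side of \eqref{eq:linear} passes to the limit. So does the right hand side, by Corollary \ref{cor:ws} with $F_n=\cL^{\mu_n}\phi$. The uniform integrability needed there follows from \eqref{eq:Lbound} and $r<1$. Lemma \ref{lem:linear} now gives $\Pi\in\cR(\mu)$.
\end{proof}

We turn to the flows. Fix a complete metric on $E$, and let $\|\cdot\|_{BL}$ be the dual bounded Lipschitz norm. It induces the weak topology on $\cP(E)$ and makes this space complete \cite[Chapter 11]{Du}. We say that $q^n\to q$ \emph{strongly} if $\int_0^\infty e^{-\lambda t}\|q^n_t-q_t\|_{BL}\,dt\to0$.

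\begin{lemma}\label{lem:strong}
Let $\Pi_n\to\Pi$ be occupation measures. Suppose that $\psi(t,\omega,a)=\Psi(t,\omega)$ holds $\Pi$-a.e.\ for a Borel map $\Psi:\cD\to E$. Then $q^{\Pi_n}\to q^\Pi$ strongly.
\end{lemma}

\begin{proof}
Write $P_n,P$ for the state laws and $q^n,q$ for the flows. Fix $\phi\in C_b(E)$ and $\epsilon>0$. Choose $F\in C_b(\cD)$ with $\overline P(|\phi\circ\Psi-F|)\le\epsilon$. Then
\begin{multline*}
\int_0^\infty e^{-\lambda t}|q^n_t(\phi)-q_t(\phi)|\,dt\\
\le\Pi_n(|\phi\circ\psi-F|)+\int_0^\infty e^{-\lambda t}\big|(P_n-P)(F(t,\cdot))\big|\,dt+\Pi(|\phi\circ\psi-F|).
\end{multline*}
The last term is at most $\epsilon$. The first converges to the last, since its integrand is bounded and continuous. The middle term tends to zero by dominated convergence. Thus $q^n(\phi)\to q(\phi)$ in $\mathbb L^1(e^{-\lambda t}dt)$.

Apply this to a countable convergence determining family of functions $\phi$. Every subsequence then has a further subsequence along which $q^n_t\to q_t$ weakly for a.e.\ $t$. Dominated convergence finishes the proof.
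\end{proof}

\subsection{Continuity of the solution map}

\begin{lemma}\label{lem:reward}
Let $\mu_n\to\mu$ in $\cQ$ and $\nu_n\to\nu$. Let $\Pi_n\in\cR(\mu_n)$ converge to $\Pi\in\cR(\mu)$, with $\sup_n\Pi_n(c)<\infty$. Then $\limsup_nJ^{\mu_n,\nu_n}(\Pi_n)\le J^{\mu,\nu}(\Pi)$. If also $\Pi_n(c)\to\Pi(c)$, then $J^{\mu_n,\nu_n}(\Pi_n)\to J^{\mu,\nu}(\Pi)$.
\end{lemma}

\begin{proof}
The state laws $P_n$ converge in $\cQ$ by Lemma \ref{lem:apriori}. For the $f_2$ term, apply Corollary \ref{cor:ws} to the images of $\nu_n\otimes P_n$ on $\cD\times U$. The required continuity in $(n,y,p,u)$ is Assumption \ref{a:cont}. Uniform integrability follows from
\[\int|f_2(t,\omega,\mu_n,p)|^{1/r}\,d(\nu_n\otimes P_n)\le K^{1/r}\big(\br{P_n}+\br{\mu_n}+\br{\nu_n}\big).\]
So this term converges.

For the $f_1$ term, put $G_n=V_t(\omega)+\mu_n(V_t)$. The integrals $\Pi_n(G_n)$ are bounded, so the $G_n^r$ are uniformly integrable under the $\Pi_n$. Since $f_1(\cdot,\mu_n,\cdot)\le KG_n^r$, Corollary \ref{cor:ws} gives the upper limit. If $\Pi_n(c)\to\Pi(c)$, then the continuous nonnegative function $c$ is uniformly integrable too. As $|f_1(\cdot,\mu_n,\cdot)|\le K(G_n^r+c)$, the same corollary gives convergence.
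\end{proof}

Next we transport a control from one environment to nearby ones. Fix $a_0\in A$.

\begin{lemma}\label{lem:approx}
\begin{itemize}
\item[(i)] For each $\mu\in\cQ$ there is $\Pi^0\in\cR(\mu)$ with $\Pi^0(c)=c(a_0)/\lambda$.
\item[(ii)] If $\mu_n\to\mu$ in $\cQ$ and $\Pi\in\cR(\mu)$, then there are $\Pi_n\in\cR(\mu_n)$ with $\Pi_n\to\Pi$ and $\Pi_n(c)\to\Pi(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (ii) first, and write $\mu_\infty=\mu$.

\emph{Step 1: representation.} This is the martingale measure representation of \cite{EM}. Take the canonical realization of $\Pi$. By \cite[Lemma 3.22]{Ka}, there is a jointly measurable family of predictable $A$ valued processes $\alpha_t(v)$, $v\in[0,1]$, such that $v\mapsto\alpha_t(v)$ maps Lebesgue measure to $\Lambda_t$. Let $\mathbb H=\mathbb L^2([0,1];\R^{k'})$, and define $\Sigma_t:\mathbb H\to\R^k$ by
\[\Sigma_tg=\int_0^1\gamma(t,S,\mu,\alpha_t(v))g(v)\,dv.\]
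Then $d[M]_t=\Sigma_t\Sigma_t^*dt$. Adjoin an independent cylindrical Wiener process $B'$ on $\mathbb H$, and call the resulting probability $\PP$. With $\Sigma^+$ the pseudoinverse, set
\begin{equation}\label{eq:B}
dB_t=\Sigma_t^+dM_t+(I-\Sigma_t^+\Sigma_t)\,dB'_t.
\end{equation}
By L\'evy's theorem, $(W,B)$ is a cylindrical Wiener process on $\R^d\oplus\mathbb H$. Moreover $dM_t=\Sigma_tdB_t$, which we write as $\int_0^1\gamma(t,S,\mu,\alpha_t(v))B(dv,dt)$.

\emph{Step 2: construction.} Fix $N$ and let
\[\tau=\inf\Big\{t:\ t+\int_0^t\big(|\Lambda_s(\theta)|^2+\Lambda_s(c)\big)ds\ge N\Big\}\le N.\]
Put $\bar\theta_t=\one_{\{t\le\tau\}}\Lambda_t(\theta)$ and $X'=X_0+W+\int_0^\cdot\bar\theta_tdt$. Let $\alpha'_t(v)=\alpha_t(v)$ for $t\le\tau$ and $\alpha'_t(v)=a_0$ for $t>\tau$. For each $T$, the integral $\int_0^T\int_0^1c(\alpha'_t(v))dv\,dt$ is bounded by a constant. For $n\in\overline{\mathbb N}$, let $S^n=(X',Y^n)$, where $Y^n_0=Y_0$ and
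\[dY^n_t=\int_0^1\beta(t,S^n,\mu_n,\alpha'_t(v))\,dv\,dt+\int_0^1\gamma(t,S^n,\mu_n,\alpha'_t(v))\,B(dv,dt).\]
Up to the time at which $t+|X'_t|+|Y_0|$ reaches a given level, this equation has Lipschitz coefficients, uniformly in $n$. It therefore has a unique global solution. Set
\[\theta^n_t=\int_0^1\theta(t,S^n,\mu_n,\alpha'_t(v))\,dv,\qquad D^n=\mathcal E\Big(\int_0^\cdot(\theta^n_t-\bar\theta_t)\cdot dW_t\Big).\]

We claim that $D^n$ is a martingale. Fix $T$, let $\sigma_j=\inf\{t:\int_0^t|\theta_s^n|^2ds\ge j\}$, and let $\PP_j=D^n_{\sigma_j\wedge T}\cdot\PP$. This is a probability measure by Novikov's criterion. Under $\PP_j$ and up to $\sigma_j\wedge T$, the process $S^n$ follows the relaxed dynamics for $\mu_n$, with the law of $\alpha'_t(\cdot)$ as control. By \eqref{eq:lyap} and Assumption \ref{a:growth}(ii), the $\PP_j$-expectation of $\int_0^{\sigma_j\wedge T}|\theta^n_t|^2dt$ is at most a constant $C'$ independent of $j$. Hence $\EE[D^n_T]\ge\PP_j(\sigma_j>T)\ge1-C'/j$, and the claim follows.

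The laws of $S^n|_{[0,T]}$ under $D^n_T\cdot\PP$ are consistent in $T$, so they define $P_{n,N}\in\cP(\cC)$. Define also
\[\Pi_{n,N}(F)=\EE\int_0^\infty e^{-\lambda t}D^n_t\int_0^1F(t,S^n,\alpha'_t(v))\,dv\,dt.\]
Its first marginal is $\overline{P_{n,N}}$, and
\[\Pi_{n,N}(c)=\EE[D^n_N\zeta],\qquad\zeta=\int_0^\tau e^{-\lambda t}\Lambda_t(c)\,dt+\frac{c(a_0)}\lambda e^{-\lambda\tau}.\]
The variable $\zeta$ is bounded and $\mathcal F_\tau$-measurable. Identity \eqref{eq:linear} involves only a finite horizon, so it holds by Girsanov's theorem. Thus $\Pi_{n,N}\in\cR(\mu_n)$.

\emph{Step 3: the limit $n\to\infty$.} Let $\sigma$ be the first time at which $t+|S^\infty_t|$ reaches or exceeds a given level. Let $\delta_n\beta$ and $\delta_n\gamma$ be the differences between the coefficients at $\mu_n$ and at $\mu$, both evaluated at $(t,S^\infty,\alpha'_t(v))$. The inequalities of Doob and Gronwall bound $\EE\|Y^n-Y^\infty\|_\sigma^2$ by a constant independent of $n$ times
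\[\EE\Big[\Big(\int_0^\sigma\!\!\int_0^1|\delta_n\beta|\,dv\,dt\Big)^2+\int_0^\sigma\!\!\int_0^1|\delta_n\gamma|^2\,dv\,dt\Big].\]
Before $\sigma$, both integrands are dominated by a multiple of $1+c(\alpha'_t(v))$. So this expression tends to zero by Assumption \ref{a:cont}. Hence $Y^n\to Y^\infty$ locally uniformly in probability.

Along a subsequence on which this convergence is almost sure, Assumptions \ref{a:cont} and \ref{a:growth}(ii) give $\int_0^T|\theta^n_t-\theta^\infty_t|^2dt\to0$ a.s., by dominated convergence. Thus $D^n_T\to D^\infty_T$ in probability along the full sequence. The convergence holds in $\mathbb L^1$ because all expectations equal one. It follows that $\Pi_{n,N}\to\Pi_{\infty,N}$ and $\Pi_{n,N}(c)\to\Pi_{\infty,N}(c)$.

\emph{Step 4: the limit $N\to\infty$.} On $[0,\tau]$, pathwise uniqueness gives $S^\infty=S$, and hence $D^\infty=1$. Since $\tau\to\infty$ a.s., we get $\Pi_{\infty,N}\to\Pi$ and $\Pi_{\infty,N}(c)=\EE[\zeta]\to\Pi(c)$. All these convergences are metrizable. So $\Pi_n=\Pi_{n,N(n)}$ proves (ii) if $N(n)\to\infty$ slowly enough.

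For (i), carry out Step 2 with $\tau=0$ on any space that supports independent $S_0\sim\upsilon$, $W$ and $B$.
\end{proof}

\begin{proposition}\label{prop:stab}
The set $\cR^*(\mu,\nu)$ is nonempty and convex, and its elements satisfy
\begin{equation}\label{eq:cost}
\Pi(c)\le C(1+\br\mu+\br\nu)^r.
\end{equation}
If $\mu_n\to\mu$ in $\cQ$, $\nu_n\to\nu$ and $\Pi_n\in\cR^*(\mu_n,\nu_n)$, then a subsequence of $(\Pi_n)$ converges to some $\Pi\in\cR^*(\mu,\nu)$. Under Assumption \ref{a:ham}, $q^{\Pi_n}\to q^\Pi$ strongly along this subsequence.
\end{proposition}

\begin{proof}
Put $R=1+\br\mu+\br\nu$. Assumption \ref{a:growth}(iv), Jensen's inequality and Lemma \ref{lem:apriori} give
\[J^{\mu,\nu}(\Pi)\le C(R+\Pi(c))^r-\Pi(c)/K,\qquad J^{\mu,\nu}(\Pi^0)\ge-CR^r.\]
Since $r<1$, Young's inequality yields \eqref{eq:cost} whenever $J^{\mu,\nu}(\Pi)\ge J^{\mu,\nu}(\Pi^0)$. Lemmas \ref{lem:tight} and \ref{lem:reward}, applied to a maximizing sequence, then give a maximizer. The set of maximizers is convex because $J^{\mu,\nu}$ is affine on the convex set $\cR(\mu)$.

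By \eqref{eq:cost} and Lemma \ref{lem:tight}, a subsequence of $(\Pi_n)$ converges to some $\Pi\in\cR(\mu)$. Given $\Pi'\in\cR(\mu)$, take $\Pi_n'$ from Lemma \ref{lem:approx}(ii). By Lemma \ref{lem:reward},
\[J^{\mu,\nu}(\Pi')=\lim_nJ^{\mu_n,\nu_n}(\Pi_n')\le\limsup_nJ^{\mu_n,\nu_n}(\Pi_n)\le J^{\mu,\nu}(\Pi).\]
So $\Pi$ is optimal. The last claim follows from Proposition \ref{prop:opt} and Lemma \ref{lem:strong}, with $\Psi(t,\omega)=\psi(t,\omega,\hat\alpha(t,\omega))$.
\end{proof}

Thus the flows of the best responses converge strongly even when the flows $\nu_n$ oscillate.

\subsection{Finishing the proof of Theorem \ref{thm:exist}}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
With the dual bounded Lipschitz norms, $\cP(\cC)$ and $\cP(E)$ are closed convex subsets of separable Banach spaces $\mathbb B_1$ and $\mathbb B_2$. We regard $\cQ\times\cM$ as a subset of the Banach space $\mathbb B=\mathbb B_1\times\mathbb L^1(e^{-\lambda t}dt;\mathbb B_2)$. Define
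\[\Phi(\mu,q)=\{(P^\Pi,q^\Pi):\ \Pi\in\cR^*(\mu,q)\}.\]
These sets are nonempty and convex, since $\Pi\mapsto(P^\Pi,q^\Pi)$ is affine.

\emph{Step 1: a bounded invariant set.} Suppose that $\br\mu,\br q\le R$ and $\Pi\in\cR^*(\mu,q)$. By \eqref{eq:cost} and Lemma \ref{lem:apriori}, both $\br{P^\Pi}$ and $\br{q^\Pi}$ are at most $\eta R+C(1+2R)^r$. Fix $R$ so large that this is at most $R$, and that some $(\mu,q)\in\cQ\times\cM$ satisfies $\br\mu,\br q\le R$. The same results give constants with $\|P^\Pi\|\le R'$ and $\cH_T(P^\Pi)\le R_T$. Hence
\[\cK_0=\{(\mu,q):\ \br\mu\le R,\ \br q\le R,\ \|\mu\|\le R',\ \cH_T(\mu)\le R_T\text{ for all }T\}\]
is nonempty and contains $\Phi(\cK_0)$. It is closed and convex in $\mathbb B$, because the functionals defining it are convex and lower semicontinuous.

\emph{Step 2: a tight invariant set.} Let $\cK_1\subset\cK_0$ be the closed convex hull of $\Phi(\cK_0)$. For $(\mu,q)\in\Phi(\cK_0)$, the measures $\mu$ and $\int_0^\infty e^{-\lambda t}q_t\,dt$ form tight families, by Lemma \ref{lem:tight} and the continuity of $\psi$. This remains true on $\cK_1$, since a lower bound on the mass of a compact set is a closed convex condition.

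Random probability measures with tight means have tight laws, by Markov's inequality and Prokhorov's theorem. Together with $\br q\le R$, this shows that the relaxed flows associated with $\cK_1$ are tight on $[0,\infty)\times U$. So every sequence $(\mu_n,q^n)$ in $\cK_1$ has a subsequence along which $\mu_n\to\mu$ in $\cQ$ and $q^n\to\nu$ as relaxed flows. By Proposition \ref{prop:stab}, $\Phi(\cK_1)$ is relatively compact in $\mathbb B$.

\emph{Step 3: the fixed point.} The closed convex hull $\cK_2$ of $\Phi(\cK_1)$ is compact by Mazur's theorem \cite[Theorem 5.35]{AB}. From $\cK_1\subset\cK_0$ we get $\cK_2\subset\cK_1$, and therefore $\Phi(\cK_2)\subset\cK_2$.

Let $(\mu_n,q^n)\to(\mu,q)$ in $\cK_2$. Any limit point $\nu$ of the $q^n$ as relaxed flows satisfies $p=q_t$ $\nu$-a.e., so $J^{\mu,\nu}=J^{\mu,q}$. Proposition \ref{prop:stab} thus shows that $\Phi$ has a closed graph on $\cK_2$. By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, there are $(\mu,q)\in\cK_2$ and $\Pi=\overline\mu\kappa\in\cR^*(\mu,q)$ with $P^\Pi=\mu$ and $q^\Pi=q$.

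\emph{Step 4: the feedback control.} Take $\hat\alpha$ from Proposition \ref{prop:opt}, and put $\alpha_t=\hat\alpha(t,S)$ in the canonical realization. By Assumption \ref{a:growth}(iv) and \eqref{eq:pure},
\[c(\hat\alpha)\le K^2G^r-K\kappa(f_1),\]
and the right hand side is $\overline\mu$-integrable. By \eqref{eq:pure}, the characteristics of $S$ are those of the action $\alpha_t$. Formula \eqref{eq:B}, with $\mathbb H=\R^{k'}$ and $\Sigma_t=\gamma(t,S,\mu,\alpha_t)$, provides a Brownian motion $B$ for which \eqref{eq:state} holds. So $\alpha$ is a control for $\mu$, and its state has law $\mu$. Again by \eqref{eq:pure}, $\psi(t,S,\alpha_t)$ has law $q_t$ for a.e.\ $t$, and $J^{\mu,q}(\alpha)=J^{\mu,q}(\Pi)$. Every control is a relaxed control, so $\alpha$ is optimal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Let $\rho$ be efficient, with multiplier $z$. Recall that an integrable random vector with values in a convex subset of a Euclidean space has its mean in that subset.

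(a) Comparison with Dirac masses shows that $\rho$ is concentrated on $\cA(z)$. So there is $a\in\cA(z)$ with $\theta(a)=\rho(\theta)$. Since $h(z,a)=\rho(h(z,\cdot))$, also $f_1(a)=\rho(f_1)$, and \eqref{eq:pure} follows.

(b) The mean $a$ of $\rho$ satisfies $\theta(a)=\rho(\theta)$ and $\chi(a)=\rho(\chi)$. Efficiency gives $f_1(a)\le\rho(f_1)$. Strict concavity then forces $\rho=\delta_a$.

(c) There is $a$ with $\theta(a)=\rho(\theta)$, $\chi(a)=\rho(\chi)$ and $f_1(a)\ge\rho(f_1)$. Efficiency gives equality.
\end{proof}

\section{Topological prerequisites}\label{sec:topo}
This section justifies the passages to the limit with integrands that are only measurable in $(t,x)$. The following lemma is a form of the results of Jacod and M\'emin \cite{JaMe}. We include the short proof.

\begin{lemma}\label{lem:ws}
Let $\cX,\cZ$ be Polish spaces and let $Q_n\to Q_\infty$ in $\cP(\cX\times\cZ)$. Suppose that for some $\pi\in\cP(\cX)$ we have $\sup_{n\le\infty}Q_n(\Gamma\times\cZ)\to0$ as $\pi(\Gamma)\to0$. Let $F_n(x,z)$ be real valued and Borel, and continuous in $(n,z)\in\overline{\mathbb N}\times\cZ$ for each $x$. Then the law of $(x,z,F_n(x,z))$ under $Q_n$ converges weakly to the law of $(x,z,F_\infty(x,z))$ under $Q_\infty$.
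\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and a compact set $L\subset\cZ$ with $Q_n(\cX\times L)\ge1-\epsilon$ for all $n\le\infty$. The map $x\mapsto F_\cdot(x,\cdot)$ is Borel with values in the separable Banach space $C(\overline{\mathbb N}\times L)$. By Lusin's theorem for $\pi$, it is continuous on a compact set $L'\subset\cX$ with $Q_n(L'\times\cZ)\ge1-\epsilon$ for all $n\le\infty$. By Tietze's theorem, there is a continuous $\tilde F$ on $\overline{\mathbb N}\times\cX\times\cZ$ that equals $F$ on $\overline{\mathbb N}\times L'\times L$. The claim holds for $\tilde F$, by the continuous mapping theorem applied to $\delta_n\otimes Q_n$. Since $Q_n(F_n\ne\tilde F_n)\le2\epsilon$ and $\epsilon$ is arbitrary, it holds for $F$.
\end{proof}

Below, functions $F_n$ are called uniformly integrable if $\sup_nQ_n(|F_n|\one_{\{|F_n|>R\}})\to0$ as $R\to\infty$.

\begin{corollary}\label{cor:ws}
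Let $P_n\to P_\infty$ in $\cQ$.
\begin{itemize}
\item[(i)] For each $T$ and each bounded Borel function $\phi$ of $x^T$, we have $P_n(\phi)\to P_\infty(\phi)$.
\item[(ii)] Let $\cZ$ be Polish, and let $Q_n\to Q_\infty$ be weakly convergent measures on $\cD\times\cZ$ with first marginals $\overline{P_n}$. Let $F_n(t,x,y,z)$ be Borel, and continuous in $(n,y,z)$ for each $(t,x)$. Let $g$ be bounded, Borel and $Q_\infty$-a.e.\ continuous. If the $(gF_n)^+$ are uniformly integrable, then $\limsup_nQ_n(gF_n)\le Q_\infty(gF_\infty)$. If the $gF_n$ are uniformly integrable, then $Q_n(gF_n)\to Q_\infty(gF_\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
If $Q$ has relative entropy at most $H$ with respect to $\pi$, then
\[Q(\Gamma)\le\frac{H+\log2}{\log(1+1/\pi(\Gamma))}.\]
Part (i) follows from this and Lemma \ref{lem:ws}, with a single point as second factor.

For (ii), apply the lemma to $\lambda Q_n$. Take $\cX=\{(t,x):x=x^t\}$, the second factor $\cC^k\times\cZ$, and for $\pi$ the image of $\lambda e^{-\lambda t}dt\otimes\mathbb W$. The set $\{t>T\}$ has mass $e^{-\lambda T}$ under every $\lambda Q_n$. On $\{t\le T\}$ the entropy inequality applies with $H=\sup_n\cH_T(P_n)$. So the hypothesis on $\pi$ holds. By the continuous mapping theorem, the law of $gF_n$ under $\lambda Q_n$ converges to that of $gF_\infty$ under $\lambda Q_\infty$. Both assertions follow.
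\end{proof}

\section{Proof of the non existence result}\label{sec:non}
The coupling is built around a number $s(\mu)\ge0$. If $s(\mu)>0$, the players are driven to alternate between two optimal drifts on $[1,2]$, switching after each time step $s(\mu)$. This turns out to make $s(\mu)$ at most half of itself. If $s(\mu)=0$, they do not alternate. The flow $q$ reveals this, and the players' reaction on $[0,1]$ makes $s(\mu)$ positive.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Part (ii) follows from part (i), Theorem \ref{thm:exist}, Proposition \ref{prop:suff}(a) and Corollary \ref{cor:ws}(i). We prove (i).

Adding a constant to $f_1$ does not change the game. So assume $\max f_1=f_1(a_0)=0$. Let $H_0=\max_ah(z_0,a)$, and pick $a_+,a_-\in\cA(z_0)$ with $b(a_+)\ne b(a_-)$. Choose $w\in\R^d$ and $w_0\in\R$ such that $e(a)=w\cdot b(a)+w_0$ satisfies $e(a_\pm)=\pm1$. Put
\[\bar e=\max_A|e|,\qquad\epsilon=\frac1{3(1+\bar e)},\qquad\xi_t(x)=w\cdot x_t+w_0t.\]
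Under any control, $d\xi_t=e(\alpha_t)dt+w\cdot dW_t$. Let $\tau(x)=2\wedge\inf\{t\ge1:|x_t-x_1|\ge R\}$. Since $b$ is bounded, we can fix $R$ such that $\PP(\tau<2)\le\epsilon$ under every control.

\emph{Step 1: three functionals.} For $t\in[1,2]$ define
\[F=\tanh(\xi_1-\xi_0),\qquad\phi_t=\xi_{t\wedge\tau}-\xi_1,\qquad\Theta=\int_1^\tau e^{-\lambda u}\,(z_0\cdot dx_u-H_0\,du).\]
The last integral is defined pathwise, by integrating by parts against $x_u-x_1$. All three are bounded Borel functions of $x$. The first depends on $x^1$, and the other two on the increments of $x$ over $[1,2]$. Put $m_t(\mu)=\mu(\phi_t)$.

If a control $\alpha$ has state law $\mu$ and action laws $q_t$, then $m_t(\mu)=\int_1^t\EE[e(\alpha_u)\one_{\{u<\tau\}}]du$. Consequently
\begin{equation}\label{eq:mdot}
|\dot m_t(\mu)-q_t(e)|\le\bar e\epsilon\qquad\text{for a.e. }t\in[1,2].
\end{equation}
Moreover,
\begin{equation}\label{eq:J2}
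\begin{aligned}
J_2(\alpha)&:=\EE\Big[\Theta+\int_1^\infty e^{-\lambda t}f_1(\alpha_t)dt\Big]\\
&\phantom{:}=\EE\Big[\int_1^\tau e^{-\lambda t}\big(h(z_0,\alpha_t)-H_0\big)dt+\int_\tau^\infty e^{-\lambda t}f_1(\alpha_t)dt\Big]\le0.
\end{aligned}
\end{equation}

\emph{Step 2: alternating strategies.} For $s>0$, let \emph{strategy $s$} be the following rule after time $1$. Until $\tau$, play $a_+,a_-,a_+,\dots$ on consecutive intervals of length $s$. After $\tau$, play $a_0$. By Girsanov's theorem, any control on $[0,1]$ can be continued in this way. The law of the increments after time $1$ does not depend on what was played before. Call $m^s$ the resulting curve $t\mapsto\EE[\phi_t]$. By \eqref{eq:J2}, strategy $s$ has $J_2=0$.

We have $\dot m^s_t=\pm\PP(\tau>t)$ with alternating signs, and $t\mapsto\PP(\tau>t)$ is nonincreasing. The alternating series bound and the choice of $R$ give
\begin{equation}\label{eq:ms}
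0\le m^s_t\le s,\qquad|\dot m^s_t|\ge1-\epsilon\quad\text{for a.e. }t\in[1,2].
\end{equation}
Set $m^0=0$. The map $s\mapsto m^s$ is continuous from $[0,\infty)$ to $C([1,2])$. At $s=0$ this follows from \eqref{eq:ms}. If $s'\to s>0$, the two rules differ on a set of times whose Lebesgue measure tends to zero. So the laws of the increments converge in total variation, by Pinsker's inequality.

\emph{Step 3: the coupling.} Let
\[s(\mu)=\frac12\int_1^2|m_t(\mu)|\,dt+\max(0,-\mu(F)).\]
Let $g:\R\to[-1,1]$ be continuous, with $g(v)=-1$ for $|v|\le\frac13$ and $g(v)=1$ for $|v|\ge\frac23$. The number $\delta=\EE[\tanh(1+w\cdot W_1)]$ is positive. Fix $L>\|f_1\|_\infty/\delta$ and define
\begin{align*}
e^{-\lambda t}f_2(t,x,\mu,p)={}&\one_{[1,2)}(t)\,L\,g(p(e))\,F(x)\\
&+\one_{[2,3)}(t)\Big(\Theta(x)+\int_1^2\big(m^{s(\mu)}_u-m_u(\mu)\big)\phi_u(x)\,du\Big).
\end{align*}
This function is bounded and non anticipative. It is sequentially continuous in $(\mu,p)$, by Step 2 and dominated convergence. So it is a standard coupling.

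\emph{Step 4: there is no solution.} Suppose that $(\mu,q,\alpha)$ is a solution. The competitors used below are admissible under either definition. Write $s=s(\mu)$, $m=m(\mu)$ and $I=\int_1^2g(q_t(e))dt$. A control $\alpha'$ with state law $\mu'$ has reward
\begin{equation}\label{eq:split}
J^{\mu,q}(\alpha')=\EE\int_0^1e^{-\lambda t}f_1(\alpha'_t)dt+LI\mu'(F)+J_2(\alpha')+\int_1^2(m^s_u-m_u)\,m_u(\mu')\,du.
\end{equation}

We first show that $m=m^s$. For $s=0$ this follows from the definition of $s(\mu)$. For $s>0$, compare $\alpha$ with the control that agrees with it on $[0,1]$ and then follows strategy $s$. The first two terms of \eqref{eq:split} are the same for both. By \eqref{eq:J2}, optimality gives
\[\int_1^2(m^s_u-m_u)\,m_u\,du\ge\int_1^2(m^s_u-m_u)\,m^s_u\,du.\]
This means $\int_1^2(m^s_u-m_u)^2du\le0$, so $m=m^s$. In particular, the last term of \eqref{eq:split} vanishes for every $\alpha'$.

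Next we compute $I$ from \eqref{eq:mdot} and \eqref{eq:ms}. If $s=0$, then $|q_t(e)|\le\bar e\epsilon\le\frac13$ a.e.\ on $[1,2]$, so $I=-1$. If $s>0$, then $|q_t(e)|\ge1-\epsilon-\bar e\epsilon=\frac23$ a.e., so $I=1$.

Now let $\alpha'$ play $a_+$ on $[0,1]$ if $I=1$, and $a_-$ if $I=-1$, and then follow strategy $1$. By symmetry, $I\mu'(F)=\delta$ in both cases. Since $f_1\le0$ and $J_2\le0$,
\[LI\mu(F)\ge J^{\mu,q}(\alpha)\ge J^{\mu,q}(\alpha')\ge L\delta-\|f_1\|_\infty>0.\]
If $s=0$, this gives $\mu(F)<0$ and hence $s(\mu)>0$, a contradiction. If $s>0$, it gives $\mu(F)>0$. Then \eqref{eq:ms} yields $s=\frac12\int_1^2m^s_t\,dt\le s/2$, again a contradiction.
\end{proof}

\appendix

\section{The weak formulation as a special case}\label{app:weak}
We check that Theorem \ref{thm:exist} implies \cite[Theorems 2.6 and 2.8]{CTZ}. Let $b,\sigma,f_1,f_2$ satisfy the hypotheses of one of them. Take $k=0$, $V=1$ and $c=\ell=0$. Take $\psi=a$ for Theorem 2.6 and a constant $\psi$ for Theorem 2.8.

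The canonical space of \cite{CTZ} can be identified with $(\cC^d,\mathbb W)$. Their state is the strong solution $\hat X$ of $d\hat X_t=\sigma(t,\hat X)dx_t$ with $\hat X_0=x_0$. The stopped path $\hat X^t$ is a continuous adapted $\cC^d$ valued process. It therefore agrees $\overline{\mathbb W}$-a.e.\ with a Borel function on $\cD$, which we denote in the same way.

Each $\mu\in\cQ$ is absolutely continuous with respect to $\mathbb W$ on every finite horizon. So the laws of $\hat X|_{[0,T]}$ under $\mu$ are well defined and consistent, and they determine a measure $\hat\mu\in\cP(\cC^d)$. By Corollary \ref{cor:ws}(i), $\mu_n\to\mu$ in $\cQ$ implies $\hat\mu_n\to\hat\mu$ in the local setwise topology of \cite{CTZ}. As our coefficients we take
\[(\sigma^{-1}b)(t,\hat X^t,\hat\mu,a),\qquad f_1(t,\hat X^t,\hat\mu,a),\qquad f_2(t,\hat X^t,\hat\mu,p).\]
They are bounded, so Assumption \ref{a:growth} holds with $\lambda_1=\lambda_2=0$. Assumption \ref{a:cont} follows from \cite[Assumption 2.4]{CTZ}. Proposition \ref{prop:suff}(a) applies under either of \cite[Assumptions 2.5 and 2.7]{CTZ}.

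Let $(\mu,q,\hat\alpha)$ be the feedback solution given by Theorem \ref{thm:exist}. The drift is bounded, so \eqref{eq:state} with this feedback is unique in law. Hence $\mu$ is the Girsanov measure $\PP^{\hat\mu,\hat\alpha}$ of \cite{CTZ}. Every admissible process $\alpha$ of \cite{CTZ}, considered under $\PP^{\hat\mu,\alpha}$, is a control for $\mu$ in our sense and has the same reward. Thus $\hat\alpha$ is optimal among these processes, and $(\hat\mu,q,\hat\alpha)$ solves their game.

\end{document}
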